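# Learning from Data with Heterogeneous Privacy: A Polynomial Gap Between Constant Privacy Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy, $n$ users at level $\epsilon\le 1$ are usually counted as $n\epsilon^2$ effective samples, and users at different levels are combined by adding their $\epsilon_i^2$. On this view, noisy data can always replace cleaner data at a fixed rate. We show that this is false when users may be queried more than once.

We construct a moment matching problem whose sample complexity is $\Theta(n)$ at $\epsilon=1$, and $\Theta\big(n^{3/2}/(\epsilon^2\sqrt{\log n})\big)$ for every $\epsilon$ between $1/n$ and a small absolute constant. Thus changing $\epsilon$ by a constant factor, even by one percent, can change the sample complexity polynomially. We also determine, up to constants, which mixtures of clean and noisy users solve the problem. The lower bound holds for protocols with any number of rounds and any amount of communication.

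## 1 Introduction

A learner often has a little accurate data and a lot of noisy data, and must decide what each is worth. Local differential privacy gives this question a precise form: every user chooses a privacy level $\epsilon_i$, and a smaller level means a noisier answer. Song, Chaudhuri and Sarwate (2014) studied stochastic gradient descent in this setting. They asked whether noisy data is always useful, and left open how it should be priced.

There is a standard answer. The variance of a private gradient grows like $1/\epsilon^2$, which suggests that a user is worth $\epsilon_i^2$. Minimax rates for many problems agree with this rule, including rates proved for protocols that return to a user many times. It is natural to expect that the rule holds for every problem. At the least, one expects to make up for a constant-factor decrease in $\epsilon$ by recruiting a constant factor more users.

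**Main results.** We show that both expectations fail for fully interactive protocols. We call users at level $1$ *clean*, and users at or below a small absolute constant $c$ *noisy*.

*Can enough noisy users stand in for one clean user?* Not at any fixed rate. There is a problem that $n$ clean users solve, but that needs $\Theta(n^{3/2}/\sqrt{\log n})$ users at level $c$.

*What is a mixed population worth?* For this problem a clean user is worth $\Theta(1)$, and a noisy user is worth $\Theta(\epsilon^2\sqrt{\log n/n})$. These values add, up to constants.

*Is sample complexity stable under small changes in $\epsilon$?* No. There is an absolute $\gamma>0$ such that lowering $\epsilon$ by one percent can raise the sample complexity from $k$ to $k^{1+\gamma}$, for arbitrarily large $k$.

The cause is a second-order effect. A user holds exactly one record, so the evidence it gives about one record is negatively correlated with the evidence it gives about another. Averaging many noisy users recovers the mean of a clean answer, but not this correlation. Most of our work goes into showing that no other strategy recovers it cheaply.

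The problem is built for this purpose, and its records are extremely long. The theorem rules out a general exchange rate. It does not contradict the known rates for standard problems.

**Related Work.** Learning from data of variable quality goes back to Crammer, Kearns and Wortman (2005). The effective sample size $n\epsilon^2$ is due to Duchi, Jordan and Wainwright (2013). The same scaling holds under full interaction for the estimation problems of Duchi and Rogers (2019) and Liu, Chang and Hu (2026), and for simple hypothesis testing (Joseph, Mao, Neel and Roth, 2019). Aliakbarpour et al. (2025) treat mean estimation with heterogeneous levels. Large gaps between private and non-private users are well known (Kasiviswanathan et al., 2008). We know of no earlier superconstant gap between two constant privacy levels.

The closest work is by Joseph, Mao and Roth (2020). Using Braverman and Mao (2015), they show that the sequential sample complexity of every two-party problem is $\Theta(1/\epsilon^2)$ times its communication complexity. They also separate full from sequential interaction, using the hidden layers problem (Braverman, 2013; Ganor, Kol and Raz, 2016). Our records and Algorithm 1 adapt their construction. Their lower bound rests on communication complexity, which cannot be used here, because both sides of our separation may communicate without limit.

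Our proof borrows several other ideas. Alon et al. (2019) used Ramsey's theorem in a privacy lower bound. Kairouz, Oh and Viswanath (2015) reduced protocols on one-bit inputs to randomized response, which underlies the rounding in Lemma 4. Setting aside the few coordinates on which a large set is biased is a standard device in lifting theorems (Göös et al., 2016).

## 2 The Model

### 2.1 The Heterogeneous Privacy Model

Each of $N$ users holds a record $X_i$, drawn independently from an unknown distribution $P$ on a finite set. A protocol proceeds in rounds. The transcript so far determines who speaks next, either the server or a user. The speaker publishes a bit, which may depend on the transcript, its own coins and its own record. The number of rounds is finite but otherwise unrestricted. The output is a function of the transcript.

**Definition 1 (Fully interactive local privacy).** User $i$ has *level* $\epsilon_i\in(0,1]$ if changing $X_i$, with the other records fixed, changes the probability of every transcript by a factor of at most $e^{\epsilon_i}$. The *weight* of the population is $W=\sum_i\epsilon_i^2$.

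It is convenient to break each message into small symmetric steps. We write $\pi_t$ for the first $t$ entries of a sequence $\pi$.

**Lemma 1.** *Fix $\kappa\in(0,1)$ and a record $x_0$. The transcript can be refined to an almost surely finite sequence of signs $\pi=(z_1,z_2,\dots)$ as follows. Let $\nu$ be the law under which the signs are fair and independent. There are numbers $w_{i,t}(x)\in[e^{-\epsilon_i},e^{\epsilon_i}]$, determined by $\pi_t$, with $w_{i,0}(x)=w_{i,t}(x_0)=1$, such that:*

1. *For every stopping time $\tau$, $\ \Pr(\pi_\tau\mid X_1,\dots,X_N)=\nu(\pi_\tau)\prod_i w_{i,\tau}(X_i)$.*
2. *Let $g_t(x)\in[-\frac12,\frac12]^N$ have coordinates $(w_{i,t}(x)-1)/(4\epsilon_i)$. Step $t$ changes only one coordinate $i_t$, by $z_t\phi_t(x)$. Here $i_t$ and $\phi_t$ are determined by $\pi_{t-1}$, and $|\phi_t(x)|\le\kappa$.*

*In particular $\mathbb E_\nu\sum_t\phi_t(x)^2\le N/4$ for every $x$.*

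*Proof (Sketch).* Transcript probabilities factor over users, and each bit can be generated by a random walk. Appendix A.2 gives the details. ∎

### 2.2 A Moment Matching Problem

Fix integers $m,n,T$, and let $\beta=2/5$. A *path* is a sequence $o=(o_1,\dots,o_T)$ with $o_a\in\{\pm1\}^n$. Its *node at layer $a$* is $o_{<a}=(o_1,\dots,o_{a-1})$.

A *record* is a pair $x=(a,f)$, where $a\in[T]$ is a layer and $f$ assigns a vector in $\{\pm1\}^n$ to every node of that layer. Writing $\odot$ for the coordinatewise product, define
$$Y(o,x)=o_a\odot f(o_{<a}).$$

In the problem $\mathsf{Match}(m,n,T)$, the distribution $P$ is uniform on $m$ unknown records $x_1,\dots,x_m$ with distinct layers. The learner must find a path for which $\mathbb E_P\,Y(o,X)$ is close to $(\beta/m)\mathbf 1$. With $Y_j=Y(o,x_j)$, it *succeeds* if
$$\Big\|\sum_{j=1}^m Y_j-\beta\mathbf 1\Big\|^2\le(m-0.1)\,n. \tag{1}$$
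A protocol *solves* the problem if it succeeds with probability at least $0.9$ for every such $P$.

## 3 The value of data jumps with the privacy level

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge C$ and $N\ge n\ge Cm^2\log N$, with $m$ dividing $n$. Then for all sufficiently large $T$:*

1. *$\mathsf{Match}(m,n,T)$ can be solved by $n$ users at level $1$.*
2. *It can be solved by any population of weight $W\ge Cmn$.*
3. *Suppose a protocol has at most $N$ users, at most $cn$ of them have $\epsilon_i>c$, and $W\le cmn$. Then for some $P$ it succeeds with probability at most $1/N$.*

We prove the first two parts here and the third in Section 4.

> **Algorithm 1: Matching with $n$ clean users**
>
> 1. For $a=1,\dots,T$, each user $i$ publishes a sign $o_{a,i}$.
>    - If its record is $(a,f)$ for some $f$, the sign has mean $\beta f(o_{<a})_i$.
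>    - Otherwise the sign is fair.
> 2. Return $o$.

*Proof of part 1.* The messages of one user contribute a factor $2^{-T}(1\pm\beta)$ to the probability of a transcript. Since $1.4/0.6<e$, every user has level $1$.

Condition on which user holds which record. The signs $Y_{j,i}$ are then independent. The mean of $Y_{j,i}$ is $\beta$ if user $i$ holds $x_j$, and $0$ otherwise. So the sums $S_i=\sum_jY_{j,i}$ are independent, with $\mathbb ES_i=\beta$ and $\mathbb ES_i^2=m$. Each $(S_i-\beta)^2$ has mean $m-0.16$ and variance $O(m^2)$. By Chebyshev's inequality, (1) fails with probability $O(m^2/n)$. ∎

*Proof of part 2.* Let $b_i=\epsilon_i/3$. Since $(1+b_i)/(1-b_i)\le e^{\epsilon_i}$, user $i$ may publish one sign of mean $\pm b_i$ and any number of fair signs.

We first name the records. The server publishes a random map $h$ from records to $[100m^2]$, which is injective on the support of $P$ with probability at least $0.99$. It sets aside users of total weight $O(m^2\log m)$. Each of them receives a public random vector $\sigma_i\in\{\pm1\}^{100m^2}$ and publishes a sign $Z_i$ of mean $b_i\sigma_i(h(X_i))$. Then $\sum_i b_iZ_i\sigma_i(l)/\sum_i b_i^2$ is an unbiased estimate of $P(h(X)=l)$. By Hoeffding's inequality and a union bound, these estimates identify the $m$ names $h(x_j)$ with probability at least $0.99$.

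Split the remaining users into $n/m$ groups, each of weight at least a large constant times $m^2$. Give each group $m$ coordinates, one for each name. At layer $a$, user $i$ publishes a sign for each coordinate $k$ of its group. This sign has mean $b_if(o_{<a})_k$ if the user's record is $(a,f)$ and bears the name of coordinate $k$. Otherwise it is fair. The server sets $o_{a,k}$ to the $b_i$-weighted majority, breaking ties at random. No user sends more than one biased sign.

Condition on correct naming and on which user holds which record. The signs $Y_{j,k}$ are independent. In coordinate $k$, only the named record can have nonzero mean, say $\theta_k$. Hoeffding's inequality gives $\mathbb E\theta_k\ge0.99$ over the assignment of records. So the average $\bar\theta$ is at least $\beta$ with probability at least $0.98$. In that case the left side of (1) has mean $n(m-2\beta\bar\theta+\beta^2)\le n(m-0.16)$, and Chebyshev's inequality applies as before. ∎

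Let $n^*(\epsilon)$ be the least number of users at level $\epsilon$ that can solve a given problem.

**Corollary 1.** *For arbitrarily large $n$ there is a problem with the following properties, where $m=\Theta(\sqrt{n/\log n})$.*

1. *We have $n^*(1)=\Theta(n)$, and $n^*(\epsilon)=\Theta(mn/\epsilon^2)$ for all $\epsilon\in[1/n,c]$.*
2. *Consider $n_{\mathsf C}$ users at level $1$ together with $n_{\mathsf N}$ users at level $\epsilon\in[1/n,c]$. They can solve the problem if $n_{\mathsf C}+n_{\mathsf N}\epsilon^2/m\ge(C+1)n$, and cannot if this quantity is at most $cn$.*
3. *For an absolute $\gamma>0$ and some $\epsilon\in[c,1]$, we have $n^*(0.99\epsilon)\ge n^*(\epsilon)^{1+\gamma}$.*

*Proof.* Apply Theorem 1 with $N=n^4$ and $n=\Theta(m^2\log m)$. Every population to be ruled out has at most $cn+cmn^3\le N$ users, so the first two claims follow.

For the third, let $k$ be the least integer with $0.99^k\le c$. For large $n$ we have $\log n^*(0.99^k)\ge1.4\log n^*(1)$. One of the $k$ steps therefore multiplies $\log n^*$ by at least $1.4^{1/k}$. ∎

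Repeated queries are essential to this gap. If a user speaks only once, its message can be generated by rejection sampling (Bassily and Smith, 2015). The acceptance coin is an affine function of an expectation under $P$. A Bernoulli factory (Nacu and Peres, 2005) produces it from a bounded expected number of users at any fixed level.

## 4 Bounding what noisy users can achieve

Fix a protocol as in part 3 of Theorem 1. By adding silent users of negligible weight, we may assume that it has exactly $N$ users. Let $D_{\mathsf C}=\{i:\epsilon_i>c\}$, and let $D_{\mathsf N}$ be its complement. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We choose $c$ small and then $C$ large, so $m$, $n/m$ and $N$ are all large.

We will show that the output comes from a short list of candidates. When a candidate enters the list, its vectors $Y_j$ are conditionally independent and little is known about them. Such vectors almost never satisfy (1), and later messages can only select from the list.

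### 4.1 The hard distribution

Apply Lemma 1 with $\kappa=e^{-N^2}$, and write $w_{A,t}=\prod_{i\in A}w_{i,t}$. Let $\mu_a$ be the uniform law on records of layer $a$. For a set $J$ of layers, let $\mu_J$ be the average of $\mu_a$ over $a\in J$.

We will choose sets of layers $J_1<\dots<J_m$, each lying entirely before the next. The records $x_j=(a_j,f_j)\sim\mu_{J_j}$ are drawn independently. Let $A_j$ be the set of users who hold $x_j$. At every stopping time $\tau$, the joint law is
$$\mathbb P(\pi_\tau,x_1,\dots,x_m,A_1,\dots,A_m)=\nu(\pi_\tau)\,m^{-N}\prod_{j=1}^m\mu_{J_j}(x_j)\,w_{A_j,\tau}(x_j). \tag{2}$$
Thus the records are independent given $\pi_\tau$ and $A_1,\dots,A_m$. Let $\mathbb P_0$ be the law obtained by deleting the factors $w$. Then $\mathbb P\le e^N\mathbb P_0$.

**Epochs.** Let $\lambda_{J,t}=\mathbb E_{x\sim\mu_J}|\phi_t(x)|$. Fix a set $L$ of layers, to be chosen in Lemma 2, and let $R=\lceil\kappa^{-3}\rceil$ and $\tau_0=0$. For $1\le r\le R$, epoch $r$ ends at the first time $\tau_r$ at which
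$$\sum_{\tau_{r-1}<t\le\tau_r}\lambda_{L,t}^2\ge\kappa^2$$
or the protocol has ended. We add an empty last epoch by setting $\tau_{R+1}=\tau_R$.

**Labels.** Let $\delta=1/(100N)$ and $\Xi=(\delta\mathbb Z\cap[-\frac12,\frac12])^N$. Every possible record $x$ has labels $\xi_r(x)\in\Xi$, starting from $\xi_0(x)=0$. We keep $\xi_r(x)=\xi_{r-1}(x)$ if this point is within $2\delta$ of $g_{\tau_r}(x)$ in every coordinate. Otherwise we *reset* the label to a nearest grid point. Hence
$$\|g_{\tau_r}(x)-\xi_r(x)\|_\infty\le2\delta. \tag{3}$$

**Exposed nodes.** Fix the transcript. The *cell* $S_r(x)$ of $x=(a,f)$ is the set of records of layer $a$ with the same labels $\xi_0,\dots,\xi_r$ as $x$. A node $v$ of layer $a$ is *exposed for $x$ by epoch $r$* if, for some $r'\le r$,
$$\mu_a\big(\{(a,f'):f'(v)=f(v)\}\ \big|\ S_{r'}(x)\big)>6\cdot2^{-n}.$$
This is determined by $x$ and $\pi_{\tau_r}$. Nothing is exposed at $r=0$. Summing over cells gives, for every node $v$ of layer $a$, vector $y$ and label $\xi$,
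$$\mu_a\big(f(v)=y,\ v\text{ not exposed by epoch }r,\ \xi_r=\xi\big)\le6\cdot2^{-n}\mu_a(\xi_r=\xi). \tag{4}$$

Let $o$ be the output. For $x=(a,f)$, let $r(x)$ be the first epoch in $[R]$ by which $o_{<a}$ is exposed for $x$, or $R+1$ if there is none. The *type* of $x$ is the pair $(r(x),Y(o,x))$.

**Lemma 2.** *If $T$ is large enough in terms of $N$, we can choose $L$ and subsets $J_1<\dots<J_m$ of $L$ such that:*

1. *$\mathbb E_\nu\sum_t(\lambda_{J_j,t}-\lambda_{L,t})^2\le\kappa^4$ for every $j$.*
2. *The joint law of the types of $x_1,\dots,x_m$ is within total variation distance $N^{-3}$ of an exchangeable law.*

*Proof (Sketch).* Both claims concern averages of bounded vectors in a Hilbert space. We apply Ramsey's theorem once for each. Full proofs of this and the next four lemmas are in Appendix A.3. ∎

For $s\in\{\pm1\}^N$, let $K(s\mid g)=\prod_i(1+s_ig_i)/2$, the law of independent signs with means $g_i$. Call a label $\xi$ *common* for $(j,r)$ if $\mu_{J_j}(\xi_{r-1}=\xi)\ge\kappa^{1/4}$. Call epoch $r$ *quiet* if, for all $j$, all labels $\xi$ common for $(j,r)$, and all $s$,
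$$\tfrac12K(s\mid\xi)\le\mathbb E_{x\sim\mu_{J_j}}\big[K(s\mid g_{\tau_r}(x))\ \big|\ \xi_{r-1}(x)=\xi\big]\le2K(s\mid\xi). \tag{5}$$
Whether epoch $r$ is quiet is determined by $\pi_{\tau_r}$.

**The list.** Let $\mathcal L$ consist of the pairs $(r,u)$ such that node $u$ is first exposed for $x_m$ at epoch $r\le R$. We keep only the first $N^{18}$ pairs, breaking ties in a fixed order. If the protocol has ended by time $\tau_R$, we also add $(R+1,o_{<a_m})$. The event $(r,u)\in\mathcal L$ is determined by $\pi_{\tau_r}$ and $x_m$.

**Lemma 3.** *With $\mathbb P$-probability at least $1-e^{-N}$, all of the following hold:*

1. *The protocol ends by time $\tau_R$.*
2. *Every epoch is quiet.*
3. *At most $N^{18}$ nodes are exposed for $x_m$.*
4. *For every $(r,u)\in\mathcal L$ and $j<m$, the label $\xi_{r-1}(x_j)$ is common for $(j,r)$.*

*Proof (Sketch).* The averages in (5) are martingales that barely move during an epoch. A label is reset only polynomially often, so its history exposes only polynomially many nodes. ∎

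### 4.2 Information bounds

Fix an epoch $r$ and a node $u$ of a layer in $J_m$. For $j<m$, the node $u$ is long enough to determine $Y(u,x_j)=u_{a_j}\odot f_j(u_{<a_j})$. Set $\tilde Y_j=Y(u,x_j)$ if $u_{<a_j}$ is not exposed for $x_j$ by epoch $r-1$ and $\xi_{r-1}(x_j)$ is common for $(j,r)$. Otherwise set $\tilde Y_j=\bot$. Define
$$P_j(y)=\mathbb P(\tilde Y_j=y\mid\pi_{\tau_r},A_j),\qquad \Gamma_j=\frac{n}{2000m}+2|A_j\cap D_{\mathsf C}|.$$

The next lemma is where the individual privacy levels matter, beyond their total weight.

**Lemma 4.** *If epoch $r$ is quiet, then for every $j<m$,*
$$\mathbb P\Big(\tilde Y_j\ne\bot,\ P_j(\tilde Y_j)>e^{\Gamma_j}2^{-n}\ \Big|\ \pi_{\tau_r},(x_k)_{k\ne j}\Big)\le e^{-\Omega(n/m)}.$$

*Proof (Sketch).* Given the label, the set $A_j\cap D_{\mathsf N}$ is a weak observation of nearly independent signs. By hypercontractivity it reveals about $c^2n/m$ bits about any $n$-bit variable, however many users there are. The transcript contributes a further $O(W/m^2)$ bits. ∎

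Independent vectors about which so little is known cannot cancel one another.

**Lemma 5.** *Let $k\le m$, and let $F_j:\{\pm1\}^n\to[0,e^{\Gamma_j}]$ have uniform mean at most $1$, where $\Gamma_j\ge0$ and $\sum_{j\le k}\Gamma_j\le n/1000$. For independent uniform $U_1,\dots,U_k\in\{\pm1\}^n$,*
$$\mathbb E\Big[\prod_{j\le k}F_j(U_j)\ ;\ \Big\|\sum_{j\le k}U_j-\beta\mathbf 1\Big\|^2\le(k-0.05)n\Big]\le e^{-\Omega(n/m^2)}.$$

*Proof (Sketch).* We bound the characteristic function of the sum using Beckner's inequality. ∎

We will condition on $x_m$, so we must remove it from the test.

**Lemma 6.** *Except with $\mathbb P$-probability $e^{-\Omega(n/m)}$, success implies $\|\sum_{j<m}Y_j-\beta\mathbf 1\|^2\le(m-1.05)n$.*

*Proof (Sketch).* One record has too little influence on the transcript to offset the others. ∎

*Proof of part 3 of Theorem 1.* Let $E$ be the event that the protocol succeeds and $r(x_m)\le r(x_j)$ for all $j$. Success is a symmetric function of the types, and some record always attains the smallest $r(x_j)$. By Lemma 2,
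$$\mathbb P(\text{success})\le m\,\mathbb P(E)+(m+1)N^{-3}. \tag{6}$$

For a pair $(r,u)$, let $E_{r,u}$ be the event that epoch $r$ is quiet, no $\tilde Y_j$ equals $\bot$, and $\|\sum_{j<m}\tilde Y_j-\beta\mathbf 1\|^2\le(m-1.05)n$.

Suppose $E$ holds, together with the conclusions of Lemmas 3 and 6. Take $r=r(x_m)$ and $u=o_{<a_m}$. Then $(r,u)\in\mathcal L$. For $j<m$ we have $r(x_j)\ge r$, so $u_{<a_j}$ is not exposed for $x_j$ by epoch $r-1$. The label $\xi_{r-1}(x_j)$ is common, so $\tilde Y_j=Y_j$. Hence $E_{r,u}$ holds.

Now fix $(r,u)$, and condition on $\pi_{\tau_r}$, $x_m$ and $A_1,\dots,A_m$. By (2), the $\tilde Y_j$ are independent with laws $P_j$. Moreover $\sum_j\Gamma_j\le n/2000+2cn\le n/1000$. We can therefore apply Lemma 5 with $k=m-1$ and
$$F_j(y)=2^nP_j(y)\,\mathbb 1\{2^nP_j(y)\le e^{\Gamma_j}\}.$$
Averaging over the sets $A_j$, and using Lemma 4 for the truncated mass, gives
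$$\mathbb P(E_{r,u}\mid\pi_{\tau_r},x_m)\le e^{-\Omega(n/m^2)}+me^{-\Omega(n/m)}\le N^{-22},$$
because $n\ge Cm^2\log N$.

Membership of $(r,u)$ in $\mathcal L$ is determined by the variables conditioned on here. Therefore
$$\sum_{r,u}\mathbb P\big((r,u)\in\mathcal L,\ E_{r,u}\big)\le N^{-22}\,\mathbb E|\mathcal L|\le2N^{-4}.$$
Adding the failure probabilities of Lemmas 3 and 6 gives $\mathbb P(E)\le N^{-3}$. By (6), the success probability is at most $1/N$ on average over the records, and hence for some choice of them. ∎

## 5 Conclusion

We have shown that fully interactive local privacy has no problem-independent exchange rate between users at different levels. A constant-factor change in $\epsilon$ can cost a factor of $\sqrt{n/\log n}$ in users, and for our problem this factor is tight.

Several questions remain. We do not know whether $3/2$ is the largest possible exponent, or whether the gap is always polynomial. Our proof takes $T$ to be triply exponential in a polynomial of $N$, and it would be useful to know how long records must be before a gap appears. It is also open whether a gap occurs in stochastic convex optimization, where the objective is linear in $P$.

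## A Appendix

### A.1 Mathematical miscellany

For vectors $(v_a)$ and a finite set $J$, write $v_J$ for the average of $v_a$ over $a\in J$.

**Lemma 7.** *For every $\gamma>0$ and integer $\ell$ there is a $T$ such that any $T$ vectors in the unit ball of a real Hilbert space include a subfamily $L$ of size $\ell$ with the following property: $\|v_J-v_{J'}\|\le\gamma$ whenever $J,J'\subseteq L$ both have size at least $16/\gamma^2$.*

*Proof.* Color each pair by its inner product, rounded to within $\gamma^2/8$. Ramsey's theorem gives a subfamily of size $\ell$ in which all inner products between distinct members are within $\gamma^2/8$ of some $b\in[-1,1]$. Diagonal pairs form at most a $\gamma^2/16$ fraction of $J\times J'$. So $\langle v_J,v_{J'}\rangle$ is within $\gamma^2/4$ of $b$, and this includes the case $J=J'$. Now expand $\|v_J-v_{J'}\|^2$. ∎

We use two standard inequalities. On a product space, let $T_z$ multiply the degree-$d$ part of a function by $z^d$.

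**Hypercontractivity** (O'Donnell, 2014, Chapter 10). Consider a product of two-point spaces in which every point has probability at least $1/5$. If $0<\eta\le1$ and $0\le\rho\le\sqrt{\eta/5}$, then $\|T_\rho G\|_2\le\|G\|_{1+\eta}$.

**Beckner's inequality** (Beckner, 1975). On the uniform cube, let $0<\rho\le1$ and $\mathrm i=\sqrt{-1}$. Then $\|T_{\mathrm i\rho}F\|_{1+\rho^{-2}}\le\|F\|_{1+\rho^2}$.

### A.2 Details from Section 2

*Proof of Lemma 1.* The speakers have independent coins, so the probability of a partial transcript $h$ has the form $p_0(h)\prod_ip_i(h,X_i)$. Let $\nu$ be its law when every user holds $x_0$. By privacy, a transcript impossible under $\nu$ is impossible under all inputs. For the others, set $w_i(h,x)=p_i(h,x)/p_i(h,x_0)$. Privacy gives $w_i(h,x)\in[e^{-\epsilon_i},e^{\epsilon_i}]$, and so $|w_i(h,x)-1|\le2\epsilon_i$.

Suppose user $i$ speaks after $h$, and let $q$ be the $\nu$-probability that the bit is $1$. If $q\in\{0,1\}$, nothing changes. Otherwise
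$$w_i(h,x)=q\,w_i(h1,x)+(1-q)\,w_i(h0,x).$$
Under $\nu$, generate the bit by a walk that starts at $q$ and takes fair steps of size $\min(\kappa,q_t,1-q_t)$ from its current position $q_t$. The walk almost surely stops at $0$ or $1$, and stops at $1$ with probability $q$. During the walk, set
$$w_{i,t}(x)=q_t\,w_i(h1,x)+(1-q_t)\,w_i(h0,x).$$
Server bits are generated in the same way, with $\phi_t=0$. This proves the second claim.

For other inputs, give the refined transcript the same final density $\prod_iw_i$ with respect to $\nu$. The law of the original transcript is unchanged. Only one factor moves at each step, so $\prod_iw_{i,t}(X_i)$ is a bounded $\nu$-martingale. Optional stopping proves the first claim. Finally, orthogonality of martingale increments gives $\mathbb E_\nu\sum_t\phi_t(x)^2=\mathbb E_\nu\|g_\infty(x)\|^2\le N/4$, where $\infty$ denotes the final time. ∎

### A.3 Proofs from Section 4

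#### A.3.1 Proof of Lemma 2

The sequences $(\lambda_{\{a\},t})_t$ are vectors of norm at most $\sqrt N$ in $L^2(\nu;\ell^2)$. By Lemma 7, for large $T$ there is a set $L$ of any prescribed size such that the first claim holds for every subset of $L$ whose size exceeds a bound depending only on $N$.

Fix this $L$. It determines the epochs, and hence the types. For $a\in L$, let $v_a$ be the function of the transcript with coordinates
$$v_a(A,\theta)=\mathbb E_{x\sim\mu_a}\big[w_{A,\infty}(x)\,\mathbb 1\{x\text{ has type }\theta\}\big],$$
indexed by sets $A\subseteq[N]$ and types $\theta$. There are $2^{N+n}(R+1)$ coordinates, each in $[0,e^N]$. By (2), the records have types $\theta_1,\dots,\theta_m$ with probability
$$m^{-N}\sum_{(A_1,\dots,A_m)}\mathbb E_\nu\prod_jv_{J_j}(A_j,\theta_j), \tag{7}$$
where the sum is over ordered partitions of $[N]$, with empty parts allowed. This law is Lipschitz in total variation as a function of the vectors $v_{J_j}\in L^2(\nu)$. The Lipschitz constant is bounded in terms of $N$ alone.

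Apply Lemma 7 to the rescaled vectors $(v_a)_{a\in L}$ to obtain $L'\subseteq L$, and cut $L'$ into $m$ consecutive equal parts $J_1,\dots,J_m$. With sizes depending only on $N$, we can make every $v_{J_j}$ so close to $v_{L'}$ that replacing all of them by $v_{L'}$ changes (7) by at most $N^{-3}$ in total variation. The resulting law is that of the types of $m$ independent records from $\mu_{L'}$, which is exchangeable. ∎

#### A.3.2 Proof of Lemma 3

Since $\mathbb P\le e^N\mathbb P_0$, it suffices to show that each claim fails with $\mathbb P_0$-probability at most $e^{-3N}$. Under $\mathbb P_0$, the transcript has law $\nu$ and is independent of the records. Note that $|\Xi|=e^{O(N\log N)}$.

**The first claim.** If the protocol runs past $\tau_R$, then $\sum_t\lambda_{L,t}^2\ge R\kappa^2\ge1/\kappa$. This sum has mean at most $N/4$, so the probability is at most $N\kappa$.

**The second claim.** By Lemma 2 and Markov's inequality, except with probability $m\kappa^2$ we have $\sum_t(\lambda_{J_j,t}-\lambda_{L,t})^2\le\kappa^2$ for all $j$. Within one epoch $\sum_t\lambda_{L,t}^2\le2\kappa^2$, because $\lambda_{L,t}\le\kappa$. So on this event, every epoch has $\sum_t\lambda_{J_j,t}^2\le6\kappa^2$.

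Fix $j,r,\xi,s$. For $t\ge\tau_{r-1}$, let
$$M_t=\mathbb E_{x\sim\mu_{J_j}}\big[\mathbb 1\{\xi_{r-1}(x)=\xi\}\,K(s\mid g_t(x))\big].$$
The function $K$ is multilinear, and its partial derivatives are at most $1$ in absolute value. Hence the increments of $M_t$ have the form $z_td_t$, with $d_t$ predictable and $|d_t|\le\lambda_{J_j,t}$. For every real $\theta$, the process $\exp(\theta\sum z_td_t-\theta^2\sum d_t^2/2)$ is a supermartingale. It follows that
$$\nu\Big(|M_{\tau_r}-M_{\tau_{r-1}}|>\sqrt\kappa,\ \sum_{\tau_{r-1}<t\le\tau_r}d_t^2\le6\kappa^2\Big)\le2e^{-1/(12\kappa)}.$$
This is small enough for a union bound over all $j,r,\xi,s$.

By (3), every record with $\xi_{r-1}(x)=\xi$ satisfies
$$K(s\mid g_{\tau_{r-1}}(x))/K(s\mid\xi)\in[(1-4\delta)^N,(1+4\delta)^N]\subseteq[0.95,1.05].$$
If $\xi$ is common, the conditional average in (5) changes during the epoch by at most $\sqrt\kappa/\kappa^{1/4}=\kappa^{1/4}$. This is less than $0.1\cdot4^{-N}\le0.1\,K(s\mid\xi)$, which proves (5).

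**The third claim.** Fix a layer $a$ and draw $x=(a,f)\sim\mu_a$. Between two resets, $g_t(x)$ moves by at least $\delta$. Its expected remaining quadratic variation is always at most $N/4$. So from time $0$ or any reset, the expected number of further resets is at most $N/(4\delta^2)=2500N^3$. Applying Markov's inequality repeatedly, there are more than $N^5$ resets with probability $e^{-\Omega(N^2)}$.

Now fix the transcript. Call a cell *short* if its label history has at most $N^5$ resets. Over all epochs, the number of short cells is at most
$$(R+1)\big((R+1)|\Xi|\big)^{N^5}\le e^{N^8}.$$
The short cells of measure below $e^{-2N^8}$ therefore have total measure at most $e^{-N^8}$.

Let $S$ be a short cell of measure at least $e^{-2N^8}$. Call $y$ *popular at $v$* for $S$ if $\mu_a(f(v)=y\mid S)>3\cdot2^{-n}$. Let $\psi(t)=t\ln t-t+1$, which is nonnegative and exceeds $1$ for $t\ge3$. Relative entropy from a product measure is superadditive, so
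$$\sum_v\mu_a\big(f(v)\text{ is popular at }v\big)\le\sum_v\sum_y2^{-n}\psi\big(2^n\mu_a(f(v)=y\mid S)\big)\le\ln\frac1{\mu_a(S)}\le2N^8.$$
Let $H_S$ count the nodes $v$ at which $f(v)$ is popular. The values $f(v)$ are independent under $\mu_a$, so $\mathbb E\,2^{H_S}\le e^{2N^8}$. Except with probability $e^{3N^8}2^{-N^9}$, we thus have $H_S\le N^9$ for all these cells at once.

Outside the three exceptional events, consider the nested cells $S_0(x)\supseteq\dots\supseteq S_R(x)$. Group them by the value of $\lfloor\log_2(1/\mu_a(S_r(x)))\rfloor$. There are at most $3N^8$ groups, and each cell fills at least half of the first cell of its group. So if a cell exposes $v$, then $f(v)$ is popular for that first cell. At most $3N^{17}\le N^{18}$ nodes are therefore exposed.

**The fourth claim.** Fix the transcript and $x_m$, which determine $\mathcal L$. Under $\mathbb P_0$, each $x_j$ with $j<m$ still has law $\mu_{J_j}$. A union bound gives failure probability at most $(N^{18}+1)\,m\,|\Xi|\,\kappa^{1/4}$. ∎

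#### A.3.3 Proof of Lemma 4

Fix $\pi_{\tau_r}$ and $(x_k)_{k\ne j}$. Write $\mu=\mu_{J_j}$ and $\tilde Y=\tilde Y_j$, and drop the time index $\tau_r$ from $w$ and $g$. Let $\Gamma=n/(10^4m)$.

By (2), the conditional law of $(x_j,A_j)$ is proportional to $\mu(x)B(A)w_A(x)$. Here $B$ is the product measure that includes user $i$ with probability
$$p_i=\Big(1+\sum_{k\ne j}w_i(x_k)\Big)^{-1}\le 3/m.$$

**Removing the clean users.** From now on $A$ denotes a subset of $D_{\mathsf N}$, and $B$ and $K$ are restricted to those coordinates. Let $Q(x,A)\propto\mu(x)B(A)w_A(x)$.

The true law of $(x_j,A_j\cap D_{\mathsf N})$ is $Q$ reweighted by $\prod_{i\in D_{\mathsf C}}(1+p_i(w_i(x)-1))$. Since $|D_{\mathsf C}|\le cn$, its density with respect to $Q$ is at most $e^{O(cn/m)}$. Since each $w_i$ lies in $[1/e,e]$, we also have
$$P_j(y)\le e^{2|A_j\cap D_{\mathsf C}|}\,Q(\tilde Y=y\mid A=A_j\cap D_{\mathsf N}).$$
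Write $Q(y\mid A)$ for $Q(\tilde Y=y\mid A)$. For small $c$, it now suffices to prove
$$Q\big(\tilde Y\ne\bot,\ Q(\tilde Y\mid A)>e^{5\Gamma}2^{-n}\big)\le9e^{-\Gamma}. \tag{8}$$

**Rounding.** Introduce signs $s\in\{\pm1\}^{D_{\mathsf N}}$ through
$$Q(x,s,A)\propto\mu(x)\,K(s\mid g(x))\,B(A)\prod_{i\in A}(1+4\epsilon_is_i).$$
The weights are positive because $4c<1$. Summing over $s$ recovers $Q(x,A)$, since $1+4\epsilon_ig_i=w_i$.

Condition on $\xi_{r-1}(x)=\xi$, for a common label $\xi$. Given $s$, the record is independent of $A$, with law proportional to $\mu(x\mid\xi)K(s\mid g(x))$. Let $G_y(s)=Q(\tilde Y=y\mid s,\xi)\in[0,1]$. By (5) and then (4), for $y\ne\bot$,
$$k_y:=\sum_sK(s\mid\xi)\,G_y(s)\le2\,\mu(\tilde Y=y\mid\xi)\le12\cdot2^{-n}. \tag{9}$$

Define a comparison law by
$$Q'(s,A,y)\propto K(s\mid\xi)\,B(A)\prod_{i\in A}(1+4\epsilon_is_i)\;G_y(s).$$
By (5), the law of $(s,A,\tilde Y)$ under $Q(\cdot\mid\xi)$ is within a factor $4$ of $Q'$, in both directions. In particular $Q(y\mid A,\xi)\le16\,Q'(y\mid A)$. Under $Q'$, the pairs $(s_i,\mathbb 1\{i\in A\})$ are independent.

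**The marginal of $\tilde Y$.** The law of $s_i$ under $Q'$ is its law under $K(\cdot\mid\xi)$, reweighted by $1+4\epsilon_ip_is_i$. The $\chi^2$ divergence between the two is $O(\epsilon_i^2/m^2)$. By tensorization and data processing,
$$\mathbb E_{Q'}\Big[\frac{Q'(\tilde Y)}{k_{\tilde Y}}\ ;\ \tilde Y\ne\bot\Big]\le\sum_s\frac{Q'(s)^2}{K(s\mid\xi)}\le e^{O(W/m^2)}\le e^{O(cn/m)}. \tag{10}$$

**The effect of $A$.** Under $Q'$, each value of $s_i$ has probability at least $1/5$. Moreover
$$Q'(i\in A\mid s_i)=\frac{p_i(1+4\epsilon_is_i)}{1+4\epsilon_ip_is_i}=p_i\big(1+O(\epsilon_i)\big).$$
So the correlation $\rho_i$ between $s_i$ and $\mathbb 1\{i\in A\}$ satisfies $\rho_i^2=O(\epsilon_i^2p_i)$. Choose $\eta=O(c^2/m)$ with $\eta\ge5\max_i\rho_i^2$. Expand $G_y$ in the orthonormal product basis for the law of $s$ under $Q'$. Hypercontractivity gives
$$\mathbb E_{Q'}\big[Q'(y\mid A)^2\big]=\sum_{I\subseteq D_{\mathsf N}}\widehat{G_y}(I)^2\prod_{i\in I}\rho_i^2\le\|G_y\|_{1+\eta}^2\le Q'(y)^{2/(1+\eta)}.$$
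There are $2^n$ values $y\ne\bot$, so by concavity,
$$\mathbb E_{Q'}\Big[\frac{Q'(\tilde Y\mid A)}{Q'(\tilde Y)}\ ;\ \tilde Y\ne\bot\Big]\le\sum_{y\ne\bot}Q'(y)^{1-2\eta}\le2^{2\eta n}\le e^{O(cn/m)}. \tag{11}$$

**Combining the bounds.** Apply Markov's inequality with factor $e^\Gamma$ to (10) and (11), and use (9). Except with $Q(\cdot\mid\xi)$-probability $8e^{-\Gamma}$, either $\tilde Y=\bot$ or
$$Q(\tilde Y\mid A,\xi)\le192\cdot2^{-n}e^{2\Gamma+O(cn/m)}.$$
For labels that are not common, $\tilde Y=\bot$ by definition.

It remains to remove the conditioning on the label. With $\xi$ now random, $\mathbb E_Q[Q(\tilde Y\mid A)/Q(\tilde Y\mid A,\xi)]\le1$. So this ratio exceeds $e^\Gamma$ with probability at most $e^{-\Gamma}$. Finally, $192\,e^{3\Gamma+O(cn/m)}\le e^{5\Gamma}$ for small $c$ and large $C$. This proves (8). ∎

#### A.3.4 Proof of Lemma 5

Let $\vartheta=1/(10m)$ and $\rho=\tan\vartheta$. Write $S=\sum_jU_j$, $F=\prod_jF_j(U_j)$ and $\Gamma=\sum_j\Gamma_j$.

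Fix $I\subseteq[n]$, and let $F_j^I$ be $F_j$ averaged over the coordinates outside $I$. It has mean at most $1$ and maximum at most $e^{\Gamma_j}$, so $\|F_j^I\|_{1+\rho^2}\le e^{\rho^2\Gamma_j}$. For a sign $z$ we have $e^{\mathrm i\vartheta z}=(1+\mathrm i\rho z)\cos\vartheta$. Hence, for $\sigma\in\{\pm1\}^I$,
$$\mathbb E\Big[F_j(U_j)\exp\Big(\mathrm i\vartheta\sum_{l\in I}\sigma_lU_{j,l}\Big)\Big]=(\cos\vartheta)^{|I|}\,T_{\mathrm i\rho}F_j^I(\sigma).$$
Multiply these identities over $j$, multiply by $\exp(-\mathrm i\vartheta\beta\sum_l\sigma_l)$, and average over uniform $\sigma$. Since $k\le1+\rho^{-2}$, the inequalities of Hölder and Beckner give
$$\mathbb E\Big[F\prod_{l\in I}\cos\big(\vartheta(S_l-\beta)\big)\Big]\le(\cos\vartheta)^{k|I|}e^{\rho^2\Gamma}.$$

Now let $I$ contain each coordinate independently with probability $1/4$. Averaging over $I$ yields
$$\mathbb E\Big[F\prod_{l=1}^n\Big(\tfrac34+\tfrac14\cos\big(\vartheta(S_l-\beta)\big)\Big)\Big]\le\Big(\tfrac34+\tfrac14\cos^k\vartheta\Big)^ne^{\rho^2\Gamma}. \tag{12}$$
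For $|t|\le1$,
$$\tfrac34+\tfrac14\cos t\ \ge\ 1-\frac{t^2}8+\frac{t^4}{96}-\frac{t^6}{2880}\ \ge\ 1-\frac{t^2}8+\frac{t^4}{128}\ \ge\ e^{-t^2/8}.$$
So the left side of (12) is at least $\mathbb E[F\exp(-\vartheta^2\|S-\beta\mathbf 1\|^2/8)]$.

On the right side, $\cos^k\vartheta\le e^{-k\vartheta^2/2}\le1-k\vartheta^2/2+k^2\vartheta^4/8$, and $\rho^2\le1.1\vartheta^2$. By Markov's inequality, the expectation in the lemma is at most
$$\exp\Big(n\vartheta^2\Big[-\frac{0.05}8+\frac{k^2\vartheta^2}{32}+\frac{1.1}{1000}\Big]\Big)\le e^{-0.004\,n\vartheta^2}.\qquad∎$$

#### A.3.5 Proof of Lemma 6

Let $V=\sum_{j<m}Y_j-\beta\mathbf 1$. Success means $\|V\|^2+2\langle V,Y_m\rangle+n\le(m-0.1)n$. If the protocol succeeds and $\|V\|^2>(m-1.05)n$, then the following event occurs:
$$E'=\big\{\|V\|\le2\sqrt{mn},\ \langle V,Y_m\rangle<-n/40\big\}.$$

Let $\mathbb P'$ be the experiment in which the users assigned to $x_m$ act as if they held $x_0$. Under $\mathbb P'$, the record $x_m$ is independent of the transcript and the other records. So $Y_m$ is uniform and independent of $V$. Hoeffding's inequality gives $\mathbb P'(E')\le e^{-n/(12800m)}$.

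Given the records, the likelihood ratio of the transcript under $\mathbb P$ against $\mathbb P'$ is $\prod_i(1+d_i)$, where
$$d_i=\frac{w_{i,\infty}(x_m)-1}{1+\sum_{j<m}w_{i,\infty}(x_j)},\qquad|d_i|\le6\epsilon_i/m.$$
For every $I\subseteq[N]$, the product $\prod_{i\in I}(1+d_i)$ is the likelihood ratio of the hybrid experiment in which only users outside $I$ make the substitution. It therefore has mean $1$ under $\mathbb P'$. By inclusion–exclusion, $\mathbb E'\prod_{i\in I}d_i=0$ for every nonempty $I$. Consequently
$$\mathbb E'\prod_i(1+d_i)^2\le\mathbb E'\prod_i\Big(1+2d_i+\frac{36\epsilon_i^2}{m^2}\Big)=\prod_i\Big(1+\frac{36\epsilon_i^2}{m^2}\Big)\le e^{O(cn/m)}.$$
By the Cauchy–Schwarz inequality, $\mathbb P(E')^2\le e^{O(cn/m)}\,\mathbb P'(E')$. For small $c$ this is $e^{-\Omega(n/m)}$. ∎
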